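\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Col}{Col}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{State Recovery from Averaged Local Filters\\ for Perturbed Boolean Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the average of the sensors' local Bayesian filters, which is the target of average consensus filtering, determines the state of a Boolean control network. The model is known and in steady state, every node is flipped with probability $p\in(0,1/2]$, and $r$ conditionally independent sensors form fixed classes that together distinguish the states. For every such network and all $p$ outside a set of Hausdorff dimension zero, the last $O(\log r)$ averages give the current state with error probability $O(r^{-\alpha})$ for some $\alpha>0$. One generic scalar projection of the average is enough. The exceptions are real: in a two-node network the exact averages lose the state with a probability that does not vanish as $r$ grows. Under readout noise of the size of the sampling fluctuations, a three-node network admits no rate better than polynomial on a whole interval of $p$, and no consistent estimator on a dense subset of it. The main tool is an inversion theorem for maps with fading memory, proved by an entropy argument and a closing argument for periodic trajectories.
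\end{abstract}

\section{Introduction}

Boolean networks go back to Kauffman's model of gene regulation \cite{Kauffman}. With external inputs they become Boolean control networks (BCNs), which the semi-tensor product puts in matrix form \cite{Cheng}. A standard model of disturbance flips each node independently with a fixed probability \cite{Shmulevich}. Under state feedback and noisy measurement, such a network is a hidden Markov model.

Yang and Huang \cite{YH} recently proposed a distributed estimator for disturbed BCNs. Each sensor runs a Bayesian filter on its own data, a consensus filter of the type in \cite{OSS,GDB} tracks the arithmetic average $\theta_k^*$ of the local posteriors, and the state is read from the largest entry. This differs from schemes that fuse likelihoods \cite{GDB} or feed fused beliefs back into the filters \cite{Kayaalp}, because the local filters never learn from each other.

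The analysis in \cite{YH} concerns how well $\theta_k^*$ is tracked. It leaves aside an earlier question: \emph{with many sensors, does the sequence $\theta_k^*$ determine the state at all?} The largest entry does not. Take one node that is set to $1$ and then flipped with probability $p<1/4$, and sensors that misread it with probability $1/4$. Every local posterior puts mass at most $3p/(1+2p)<1/2$ on the value $0$, so this value is never reported. A better rule might succeed, or averaging might have destroyed the information.

Two special cases are understood. For a static state, recovery from a population average is studied in the literature on crowd wisdom \cite{PSM,CMP}. In particular, Chen, Mueller-Frank and Pai \cite{CMP}, whose aim is to dispense with knowledge of the model, use the fact that different states generically have different mean posteriors. For a scalar linear Gaussian state, the average of identical Kalman filters obeys a closed recursion driven by the state \cite{CG}. Neither argument applies to a BCN. The sensors enter each step with different priors, and the next average depends on the whole distribution of these priors.

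Delay embedding theorems \cite{SYC,BGS} do not settle the question either. They perturb the observable by polynomials whose degree grows with the number of delays, whereas here Bayes' rule fixes the observable. The left invertibility results of \cite{DPB} concern linear systems. To our knowledge, the question has not been answered for finite-state hidden Markov models. The contributions are the following, under the model of Section 3 and Assumptions 1 and 2.
\begin{enumerate}
\item For every BCN and all flip probabilities outside a set of Hausdorff dimension zero, a window of $O(\log r)$ averages gives the current state with polynomially small error (Theorem~\ref{thm:main}). No earlier state has to be known, and one scalar per step suffices. On regular graphs of large degree with balanced neighborhoods, the consensus variable of a single sensor suffices (Corollary~\ref{cor:cons}).
\item We prove a general inversion theorem for maps with fading memory driven by a positive Markov chain (Theorem~\ref{thm:inv}). It reduces recovery to a one-step condition and a condition on periodic inputs, and one analytic parameter is enough to secure both.
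\item Under Gaussian readout noise of size $r^{-1/2}$ and outside the exceptional set, the optimal error is either exponentially small or lies between two powers of $r$ (Theorem~\ref{thm:rate}). For a three-node network, a polynomial lower bound holds on an interval of flip probabilities, recovery is impossible on a dense subset of it, and the exceptional set is uncountable (Theorem~\ref{thm:sharp}). A two-node network loses the state even without readout noise (Proposition~\ref{prop:two}).
\end{enumerate}

Several tools are borrowed. The complex extension of the filter follows Han and Marcus \cite{HM}. The exclusion of parameters through sublevel sets of analytic functions is modeled on Hochman \cite{Hochman}. Synchronizing words and the closing of orbits are classical in symbolic dynamics; see \cite{LM,TC} for finite-state systems. The covering argument in Appendix E is Kakeya's \cite{Kakeya}.

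Notations: $[1:N]=\{1,\dots,N\}$, and $\delta_N^i$ is the $i$th column of $I_N$. We identify $\delta_N^i$ with the \emph{letter} $i$. The symbols $\circ$, $\otimes$ and $\|\cdot\|$ denote the Hadamard product, the Kronecker product and the Euclidean norm, and $\Col_i(H)$ is the $i$th column of $H$. Positive constants $c,C$ may change from line to line. They may depend on the model, but not on time or on the number of sensors.

\section{PRELIMINARIES}

A \emph{past} is a sequence $\omega=(\dots,\omega_{-1},\omega_0)$ of letters in $[1:N]$. The set $\Sigma$ of pasts is compact in the product topology. For a past or a two-sided sequence, $\omega_{\le t}$ is the past that ends at time $t$, and $\omega_{(s,t]}$ is the word $\omega_{s+1}\cdots\omega_t$. Appending a word $v$ to a past $\omega$ gives the past $\omega v$. We use the same symbol for the law of a stationary process and for the law of its past, and write $\mu[v]$ for the probability of a word. The law of independent uniform letters is $\nu$.

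\begin{definition}
A map $\Psi$ from $\Sigma$ to a Euclidean space has \emph{fading memory} if there are $C_0>0$ and $\gamma\in(0,1)$ such that $\|\Psi(\omega)-\Psi(\omega')\|\le C_0\gamma^\ell$ whenever $\omega,\omega'$ share their last $\ell\ge0$ letters. Its \emph{gap} is
\[
\gap(\omega)=\min_{i\ne i'}\|\Psi(\omega i)-\Psi(\omega i')\|.
\]
\end{definition}

If two pasts share their last $\ell$ letters, then their gaps differ by at most $2C_0\gamma^\ell$.

\begin{definition}
Two pasts \emph{$(w,\eta)$-match} if $\|\Psi(\omega_{\le -t})-\Psi(\omega'_{\le -t})\|\le\eta$ for $0\le t<w$. We write $\omega\sim\omega'$ if they $(w,0)$-match for every $w$. The \emph{ambiguous set} $\mathcal A_{w,\eta}$ is the compact set of pasts $\omega$ that $(w,\eta)$-match some $\omega'$ with $\omega_0'\neq\omega_0$.
\end{definition}

The Hilbert distance of two positive vectors is $d_H(\pi,\pi')=\log\max_{i,j}\pi_i\pi'_j/(\pi_j\pi'_i)$. On compact sets of positive probability vectors it is equivalent to the Euclidean distance \cite[Prop.~2.1]{HM}.

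\begin{lemma}[\cite{Birkhoff}]\label{lem:birk}
If a nonnegative matrix $M$ maps the positive vectors into a set of positive vectors of $d_H$-diameter at most $D$, then $d_H(M\pi,M\pi')\le\tanh(D/4)\,d_H(\pi,\pi')$.
\end{lemma}

\section{PROBLEM FORMULATION}

Consider a BCN with $n$ nodes under state feedback, and put $N=2^n$. Its closed loop is described by a column-stochastic $N\times N$ matrix $Q$, written $FK\Phi_n$ in \cite{YH}. We allow any such $Q$, deterministic or not. After each update, every node is flipped independently with probability $p\in(0,1/2]$. The state $x(k)$ is then a Markov chain with transition matrix
\[
Q_p=B_p^{\otimes n}Q,\qquad B_p=\begin{bmatrix}1-p&p\\p&1-p\end{bmatrix}.
\]
All entries of $Q_p$ are at least $p^n$, and all entries of $Q_{1/2}$ equal $1/N$. We work in steady state, so that $(x(k))_{k\in\mathbb Z}$ has the stationary law $\mu_p$.

There are $r$ sensors with finite output alphabets. Given the state trajectory, all observations $y^s(k)$ are independent, and $y^s(k)$ has law $Hx(k)$, where $H$ is the observation matrix of sensor $s$. The local filter $e_k^s=\E[x(k)\mid y^s(t),\,t\le k]$ and the average are
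\begin{equation}\label{eq:filter}
e_k^s=\frac{h\circ Q_pe^s_{k-1}}{\langle h,Q_pe^s_{k-1}\rangle}\quad\text{with } h=H^\top y^s(k),\qquad\qquad \theta_k^*=\frac1r\sum_{s=1}^re_k^s .
\end{equation}
On a graph with weights $a_{sj}$ and degrees $d_s=\sum_ja_{sj}$, the consensus filter of \cite{YH} with step size $\rho$ is
\begin{equation}\label{eq:cons}
\hat\theta_k^s=\bigl(1-\rho(1+2d_s)\bigr)\hat\theta^s_{k-1}+\rho\Bigl(\sum_ja_{sj}\hat\theta^j_{k-1}+\sum_ja_{sj}e_k^j+e_k^s\Bigr).
\end{equation}

An observer knows the model but sees no observation, no individual posterior and no past state. It receives only approximations $z_k$ of $R\theta_k^*$, where $R$ is a fixed matrix with $N$ columns. The problem is to estimate $x(k)$ from $(z_t)_{t\le k}$ with an error probability that vanishes as $r$ grows and the approximation improves.

\section{MAIN RESULTS}

\subsection{Recovery of the State from the Average}

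The following assumptions are in force throughout.

\begin{assumption}
The sensors form $J$ classes of equal size, with observation matrices $H^1,\dots,H^J$. These stay fixed as $r$ grows through multiples of $J$. Repetitions are allowed, so any rational proportions are covered.
\end{assumption}

\begin{assumption}
For all $i\ne i'$ there is a class $j$ with $\Col_i(H^j)\ne\Col_{i'}(H^j)$.
\end{assumption}

We first describe the limit of the average.

\begin{lemma}\label{lem:mean}
There are maps $\Theta_p:\Sigma\to\mathbb R^N$, independent of $r$, with $\E[\theta_k^*\mid (x(t))_{t\in\mathbb Z}]=\Theta_p(x_{\le k})$. On every interval $I=[p_0,1/2]$ with $p_0>0$ they satisfy the following.
\begin{enumerate}
\item $\Theta_p$ has fading memory, with constants independent of $p\in I$.
\item The functions $p\mapsto\Theta_p(\omega)$ extend holomorphically to one complex neighborhood of $I$, on which they are bounded uniformly in $\omega$.
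\item $\Theta_{1/2}(\omega)=\Col_{\omega_0}(\Xi)$ for a matrix $\Xi$ with distinct columns.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

Given the state trajectory, the vectors $e_k^1,\dots,e_k^r$ are independent probability vectors. Hence, conditionally on that trajectory and by Hoeffding's inequality,
\begin{equation}\label{eq:conc}
\E\|\theta_k^*-\Theta_p(x_{\le k})\|^2\le\frac1r,\qquad
\Prob\{\|\theta_k^*-\Theta_p(x_{\le k})\|>\eta\}\le2Ne^{-2r\eta^2/N}.
\end{equation}

The task is therefore to invert $\Theta_p$. A positive gap identifies the next state when the past is known. The observer does not know the past, and an entirely different trajectory might produce the same averages forever. The next theorem shows that, if small gaps are rare, it is enough to exclude this for periodic trajectories.

\begin{theorem}\label{thm:inv}
Let $\Psi$ have fading memory, and let $\mu$ be the law of a stationary Markov chain with a positive transition matrix. Suppose that
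\begin{itemize}
\item[(S)] there are $C,a>0$ with $\mu\{\gap\le\eta\}+\nu\{\gap\le\eta\}\le C\eta^a$ for all $\eta>0$;
\item[(P)] $\Psi(\omega)\ne\Psi(\omega')$ for all periodic pasts $\omega,\omega'$ with $\omega_0\ne\omega'_0$.
\end{itemize}
Then there are $C,\kappa,\eta_0>0$ such that, for all $w\ge1$ and $0\le\eta\le\eta_0$,
\[
\mu(\mathcal A_{w,\eta})\le Ce^{-\kappa w}+w\,\mu\{\gap\le2\eta\}.
\]
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

Call $R$ \emph{admissible} if the columns of $R\Xi$ are distinct. The identity is admissible, and so is every row vector outside a union of $\binom N2$ hyperplanes.

\begin{proposition}\label{prop:param}
For every admissible $R$, the set $E_R$ of $p\in(0,1/2]$ for which $\Psi=R\Theta_p$ and $\mu=\mu_p$ violate (S) or (P) has Hausdorff dimension zero.
\end{proposition}
\begin{proof}See Appendix C.\end{proof}

For a window length $w$, let $\hat x(k)$ be the last letter of a past $\omega$ that minimizes
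\begin{equation}\label{eq:est}
\max_{0\le t<w}\|z_{k-t}-R\Theta_p(\omega_{\le -t})\|,
\end{equation}
with ties resolved in favor of the smallest letter.

\begin{theorem}\label{thm:main}
Let $R$ be admissible and $p\notin E_R$. Then $x(k)$ is almost surely determined by $(R\Theta_p(x_{\le t}))_{t\le k}$. Moreover, there are $C,\alpha>0$ with the following property. If $0<\sigma\le1/2$ and $\E\|z_t-R\Theta_p(x_{\le t})\|^2\le\sigma^2$ for all $t$, then the estimator \eqref{eq:est} with $w=\lceil\log(1/\sigma)\rceil$ satisfies
\[
\Prob\{\hat x(k)\ne x(k)\}\le C\sigma^{2\alpha}\qquad\text{for every }k.
\]
In particular, if $z_t=R\theta_t^*$, a window of length $O(\log r)$ gives error probability $O(r^{-\alpha})$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:inv} with $\eta=0$ and $w\to\infty$ gives the first claim. Put $\varphi(\eta)=\mu_p\{\gap\le\eta\}$. If all readout errors in the window are at most $\eta$, then every minimizer of \eqref{eq:est} $(w,2\eta)$-matches $x_{\le k}$. Thus, for all $w$ and $\eta\le\eta_0/2$,
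\begin{equation}\label{eq:master}
\Prob\{\hat x(k)\ne x(k)\}\le Ce^{-\kappa w}+w\varphi(4\eta)+w\sup_t\Prob\{\|z_t-R\Theta_p(x_{\le t})\|>\eta\}.
\end{equation}
For small $\sigma$, take $\eta=\sqrt\sigma$. By (S) and Chebyshev's inequality, the right side is at most $C\sigma^\kappa+Cw\sigma^{a/2}+w\sigma$. Larger $\sigma$ are covered by increasing $C$. The last claim follows from \eqref{eq:conc}.
\end{proof}

The readout errors may depend on the data in any way. Hence the theorem applies to the output of the consensus filter.

\begin{corollary}\label{cor:cons}
Let $R$ be admissible and $p\notin E_R$. Let the graph be $d$-regular with unit weights, and let every closed neighborhood contain equally many sensors of each class. Run \eqref{eq:cons} in steady state with $\rho=1/(1+2d)$. Then, for any sensor $s$, the last $O(\log d)$ values of $R\hat\theta_k^s$ give $x(k)$ with error probability $O(d^{-\alpha})$.
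\end{corollary}
\begin{proof}
Put $\beta=\rho d<1/2$ and $m_k=(1-\beta)\sum_{t\ge0}\beta^t\Theta_p(x_{\le k-t})$. By \eqref{eq:cons}, $\hat\theta_k^s$ is $\beta$ times the mean of the neighbors' previous values, plus $1-\beta$ times the mean of $e_k^j$ over the closed neighborhood. The latter mean obeys \eqref{eq:conc} with $d+1$ in place of $r$. So $D=\sup_{s,k}(\E\|\hat\theta_k^s-m_k\|^2)^{1/2}$ satisfies $D\le\beta D+(1-\beta)(d+1)^{-1/2}$, that is, $D\le(d+1)^{-1/2}$. For large $d$, Theorem~\ref{thm:main} now applies to $z_k=R(\hat\theta_k^s-\beta\hat\theta^s_{k-1})/(1-\beta)$ with $\sigma=3\|R\|(d+1)^{-1/2}$.
\end{proof}

\begin{remark}
Since \eqref{eq:cons} is linear, $R\hat\theta_k^s$ is obtained by running it on the inputs $Re_k^s$. With an admissible row vector $R$, one scalar consensus filter replaces the $2^n$ filters used in \cite{YH}.
\end{remark}

\begin{remark}
We do not use the tracking bound of \cite[Thm.~5]{YH}, which cannot hold as stated. Its constant is zero for identical sensors. Yet with all observation matrices equal to $I_N$ in Corollary~\ref{cor:cons}, the error $\varepsilon_k=\hat\theta^s_k-\theta_k^*$ obeys $\varepsilon_k=\beta(\varepsilon_{k-1}+x(k-1)-x(k))$ and does not tend to zero.
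\end{remark}

\subsection{Optimal Error Rate and Exceptional Flip Probabilities}

In this part $R=I_N$, and the observer receives
\begin{equation}\label{eq:noise}
z_k=\theta_k^*+r^{-1/2}\zeta_k,
\end{equation}
where the $\zeta_k$ are standard Gaussian vectors, independent of each other and of the network. The noise has the size of the fluctuations in \eqref{eq:conc}, and it prevents an estimator from reading individual observations off the low-order digits of $\theta_k^*$. Let $\mathcal E_p(r)$ be the least error probability of any estimator of $x(k)$ from $(z_t)_{t\le k}$. Let $\mathcal E^{\rm all}_p(r)\le\mathcal E_p(r)$ be the least error probability when all of $(z_t)_{t\in\mathbb Z}$ may be used. As above, $\varphi(\eta)=\mu_p\{\gap\le\eta\}$.

\begin{theorem}\label{thm:rate}
Let $p\notin E_{I_N}$ and $r\ge2$.
\begin{enumerate}
\item If $\min_\Sigma\gap>0$, then $\mathcal E_p(r)\le Ce^{-cr}$.
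\item If $\min_\Sigma\gap=0$, then $c\eta^{a'}\le\varphi(\eta)\le C\eta^a$ on $(0,1]$ for some $a,a'>0$, and
\[
c\,\varphi\Bigl(\frac1{4\sqrt r}\Bigr)\le\mathcal E_p(r)\le C(\log r)\,\varphi\Bigl(C\sqrt{\frac{\log r}{r}}\Bigr).
\]
\end{enumerate}
Both upper bounds are attained by the estimator \eqref{eq:est} with a suitable window.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

The next theorem shows that the polynomial case occurs for a set of $p$ of positive measure. It also shows that the exceptional set in Theorem~\ref{thm:main} cannot in general be taken countable or nowhere dense.

\begin{theorem}\label{thm:sharp}
There are a three-node BCN, two sensor classes satisfying Assumptions 1 and 2, and $p_1>0$ such that the following hold under \eqref{eq:noise}.
\begin{enumerate}
\item For every $p\in(0,p_1)$ there are $c,\alpha'>0$ with $\mathcal E_p^{\rm all}(r)\ge cr^{-\alpha'}$ for all $r$.
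\item For a dense set of $p\in(0,p_1)$, one has $\inf_r\mathcal E_p^{\rm all}(r)>0$.
\item For every sequence $\psi(r)\to0$, the set of $p$ with $\mathcal E_p^{\rm all}(r)>\psi(r)$ for infinitely many $r$ contains a dense $G_\delta$ subset of $(0,p_1)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\begin{remark}
Nothing of this kind happens for $n=1$. Suppose that a sensor with matrix $H$ has prediction $\pi=Q_pe^s_{k-1}$ and that $x(k)=i$. Its posterior mass on $i$ exceeds $\pi_i$ on average by
\[
\pi_i\,\chi^2\bigl(\Col_i(H)\,\|\,H\pi\bigr)\ge p^3\|\Col_1(H)-\Col_2(H)\|_1^2 .
\]
By \eqref{eq:conc}, the positive entry of $\theta_k^*-Q_p\theta_{k-1}^*$ identifies $x(k)$ with exponentially small error, for every $p$. This is a dynamic analogue of the surprisingly popular rule of \cite{PSM}.
\end{remark}

\section{Example}

This section shows how averaging can cancel the evidence of the sensors exactly. Take two nodes, and number the states $(1,1),(1,0),(0,1),(0,0)$ as $1,2,3,4$. Let $S$ be the permutation matrix that exchanges states $2$ and $3$, and set
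\[
Q=\begin{bmatrix}1/4&0&0&0\\1/4&1&0&0\\1/4&0&1&0\\1/4&0&0&1\end{bmatrix},\qquad
H^1=\begin{bmatrix}1&0&0&0\\0&1&1/2&0\\0&0&1/2&1\end{bmatrix},\qquad H^2=H^1S .
\]
Each class satisfies Assumption 2 on its own. So the raw observations at time $k$ give $x(k)$ with error exponentially small in $r$.

\begin{proposition}\label{prop:two}
Let $p=\sqrt{10}-3$. For every even $r$, every estimator of $x(k)$ from the exact sequence $(\theta_t^*)_{t\in\mathbb Z}$ errs with probability at least $p^8$.
\end{proposition}
\begin{proof}
A sensor of class $1$ with prediction $\pi$ has, after its second or third output respectively, the posterior
\[
u=\frac{(0,2\pi_2,\pi_3,0)^\top}{2\pi_2+\pi_3},\qquad v=\frac{(0,0,\pi_3,2\pi_4)^\top}{\pi_3+2\pi_4}.
\]
It reports $u$ in state $2$, and $u$ or $v$ with equal probabilities in state $3$. A sensor of class $2$ with prediction $S\pi$ reports $Su$ in state $3$, and $Su$ or $Sv$ with equal probabilities in state $2$. Moreover,
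\begin{equation}\label{eq:Gamma}
(I_4-S)(u-v)=\Gamma(\pi)(\delta_4^2-\delta_4^3),\qquad
\Gamma(\pi)=\frac{2\pi_2-\pi_3}{2\pi_2+\pi_3}+\frac{\pi_3}{\pi_3+2\pi_4}.
\end{equation}

Suppose that the states at times $k-2,\dots,k+1$ are $1,4,i,1$ with $i\in\{2,3\}$. Every sensor recognizes state $1$, so all predictions for time $k-1$ are uniform. At that time all sensors of class $1$ hold the posterior $(0,0,1/3,2/3)^\top$. Their prediction for time $k$ is
\[
\pi=\bigl(pq,\ p(1-q),\ (1-p)q,\ (1-p)(1-q)\bigr)^\top,\qquad q=(1+p)/3,
\]
and that of class $2$ is $S\pi$. Our value of $p$ solves $(1-p)q=2p$. Hence $\Gamma(\pi)=-q/(2-q)+q/(2-q)=0$, and $S(u-v)=u-v$. For both values of $i$ it follows that
\[
\theta_k^*=\tfrac12(u+Su)-\tfrac Zr(u-v),\qquad Z\sim\mathrm{Binomial}(r/2,1/2).
\]
At time $k+1$ all posteriors equal $\delta_4^1$. So the whole sequence of averages has the same law given $1,4,2,1$ as given $1,4,3,1$. Each of these words has probability at least $p^8$, and the two conditional error probabilities sum to at least one.
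\end{proof}

\section{Conclusion}

For a known perturbed BCN in steady state, with fixed sensor classes that distinguish the states, a short history of averaged local filters determines the state with high probability for all flip probabilities outside a set of Hausdorff dimension zero. Under readout noise at the sampling scale, the polynomial form of the error bound cannot be improved in general, and the exceptional set can be uncountable and dense in an interval. The constants come from compactness arguments. Their dependence on the number of nodes, and recovery when the observation matrices are unknown, remain open.

\appendix

\section{Proof of Lemma \ref{lem:mean}}

\begin{proof}
Put $q=p_0^n$, and let $K$ be the set of probability vectors with all entries at least $q/2$. For a nonzero row $h^\top$ of some $H^j$, define
\[
U_h(\pi)=\frac{h\circ\pi}{\langle h,\pi\rangle},\qquad f_{p,h}(\pi)=Q_pU_h(\pi).
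\]
For $p\in I$, the map $f_{p,h}$ is the normalized action of $Q_p\operatorname{diag}(h)$, and its values have entries in $[q,1]$. Apply Lemma~\ref{lem:birk} with $D=2\log(1/q)$. It shows that every composition of $\ell$ such maps is $C\gamma^\ell$-Lipschitz on $K$, with $C$ and $\gamma<1$ independent of $p\in I$. The maps $U_h$ are Lipschitz on $K$. So for every sequence $\mathbf h=(\dots,h_{-1},h_0)$ the limit
\[
e_p(\mathbf h)=\lim_{\ell\to\infty}U_{h_0}f_{p,h_{-1}}\cdots f_{p,h_{-\ell}}(\pi)
\]
exists and does not depend on $\pi\in K$. Choosing the stationary distribution for $\pi$ and using martingale convergence identifies it with the filter \eqref{eq:filter}.

Define $\Theta_p(\omega)$ as the mean of $e_p(\mathbf h)$ when $j$ is uniform in $[1:J]$ and, given $j$, the $h_t$ are independent rows of $H^j$ drawn with probabilities $\Col_{\omega_t}(H^j)$. This is the required conditional expectation. The law of $\mathbf h$ does not involve $p$. If two pasts share their last $\ell$ letters, their last $\ell$ rows can be coupled to be equal. This proves claim 1.

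For claim 2, choose $\ell_0$ with $C\gamma^{\ell_0}\le1/4$. There are finitely many compositions $F_p$ of $\ell_0$ maps $f_{p,h}$. Each is rational in $(p,\pi)$, has no pole on $I\times K$, and takes values in the complex hyperplane $V=\{\sum_i\pi_i=1\}$. On $I\times K$, its derivative along $V$ is real and has norm at most $1/4$. Let $I_\epsilon\subset\mathbb C$ and $K_\epsilon\subset V$ be the open $\epsilon$-neighborhoods, which are convex. For small $\epsilon$, the maps $F_p$ and $U_h$ are holomorphic and bounded, with bounded derivatives, on $I_\epsilon\times K_\epsilon$, and $F_p$ is $1/2$-Lipschitz in $\pi$ there.

For $(p,\pi)\in I_{\epsilon'}\times K_\epsilon$ with $\epsilon'\le\epsilon$, comparison with the nearest point of $I\times K$ shows that $F_p(\pi)$ is within $\epsilon/2+C\epsilon'$ of $K$. So for small $\epsilon'$ each $F_p$ maps $K_\epsilon$ into itself. The limit defining $e_p(\mathbf h)$, taken along multiples of $\ell_0$, is then uniform on $I_{\epsilon'}$ and bounded uniformly in $\mathbf h$. Averaging over $\mathbf h$ proves claim 2.

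At $p=1/2$ every prediction is uniform. Thus $\Theta_{1/2}(\omega)=\Col_{\omega_0}(\Xi)$ with
\[
\Xi=\frac1J\sum_{j}\sum_{h}\frac{hh^\top}{\|h\|_1},
\]
where $h^\top$ runs over the nonzero rows of $H^j$. Assumption 2 gives $(\delta_N^i-\delta_N^{i'})^\top\Xi(\delta_N^i-\delta_N^{i'})>0$ for $i\neq i'$, which proves claim 3.
\end{proof}

\section{Proof of Theorem \ref{thm:inv}}

If $\omega,\omega'$ share their last $\ell$ letters, the triangle inequality gives
\begin{equation}\label{eq:step}
\|\Psi(\omega i)-\Psi(\omega'i')\|<\gap(\omega)-C_0\gamma^\ell\quad\Longrightarrow\quad i=i'.
\end{equation}
Call a word of length $\ell$ \emph{weak} if some past ending in it has gap at most $2C_0\gamma^\ell$. All pasts ending in a weak word have gap at most $4C_0\gamma^\ell$. By (S), under both $\mu$ and $\nu$,
\begin{equation}\label{eq:weak}
\text{the weak words of length $\ell$ have total probability at most }C\gamma^{a\ell}.
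\end{equation}
Call a two-sided sequence $\omega$ \emph{$L$-safe at $t$} if none of the words $\omega_{(t-L,k]}$, $k\ge t$, is weak. By \eqref{eq:weak}, the probability of this event tends to one as $L\to\infty$, under both measures.

\begin{lemma}\label{lem:split}
Let $\omega$ be $L$-safe at $t\le0$, and let $\omega'$ be a past that agrees with $\omega$ on $(t-L,t]$. Suppose that $\|\Psi(\omega_{\le k+1})-\Psi(\omega'_{\le k+1})\|\le\eta$ and $\gap(\omega_{\le k})>2\eta$ for $t\le k<0$. Then $\omega'_0=\omega_0$. For $\eta=0$ the condition on the gap holds automatically.
\end{lemma}
\begin{proof}
Suppose that the sequences agree on $(t-L,k]$, where $t\le k<0$, and put $\ell=L+k-t$. Safety gives $\gap(\omega_{\le k})>2C_0\gamma^\ell>0$. Hence $\gap(\omega_{\le k})>\eta+C_0\gamma^\ell$, and \eqref{eq:step} extends the agreement to time $k+1$.
\end{proof}

The following lemma is the central step.

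\begin{lemma}\label{lem:unique}
For $\nu$-almost every past $\omega$, the relation $\omega'\sim\omega$ implies $\omega'=\omega$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the compact set of pasts $\omega$ for which some $\omega'\sim\omega$ has $\omega'_0\ne\omega_0$. By stationarity it suffices to prove $\nu(\mathcal A)=0$. Suppose that $\nu(\mathcal A)>0$.

\emph{Step 1: a stationary pair with equal outputs.} Choose $L_0$ such that $L_0$-safety has $\nu$-probability at least $1/2$. By the ergodic theorem, there is a two-sided $\omega$ with three properties: $\omega_{\le0}\in\mathcal A$; every word $v$ has frequency $\nu[v]$ in $\omega_{\le0}$; and the negative times at which $\omega$ is $L_0$-safe have density at least $1/2$. Take $\omega'\sim\omega_{\le0}$ with $\omega'_0\ne\omega_0$. By Lemma~\ref{lem:split}, the two sequences differ somewhere in $(t-L_0,t]$ for every safe $t\le0$. So their disagreements have lower density at least $1/(2L_0)$.

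Take a weak limit point, as $T\to\infty$, of the empirical distributions of the pairs $(\omega_{\le-t},\omega'_{\le-t})$, $0\le t<T$. It is invariant under deletion of the last letters, so it defines a stationary process $(\xi_k,\xi'_k)_{k\in\mathbb Z}$. Here $\xi$ has law $\nu$, and $\Prob\{\xi_0\ne\xi'_0\}>0$. Since the relation $\sim$ is closed, almost surely $\xi_{\le k}\sim\xi'_{\le k}$ for all $k$.

\emph{Step 2: every continuation can be imitated.} Let $\mathcal P=\sigma(\xi_{\le0},\xi'_{\le0})$, and let $\mathsf H$ denote Shannon entropy. By (S), $\gap(\xi_{\le0})>0$ almost surely. So the equation $\Psi(\xi_{\le0}\xi_1)=\Psi(\xi'_{\le0}\xi'_1)$ determines $\xi_1$ from $\mathcal P$ and $\xi_1'$. The entropy rate of the pair is at least that of $\xi$. Therefore
\[
\mathsf H(\xi_1'\mid\mathcal P)=\mathsf H(\xi_1,\xi_1'\mid\mathcal P)\ge\log N .
\]
Thus $\xi'_1$ is uniform given $\mathcal P$. By stationarity, $\xi'_{(0,m]}$ is uniform given $\mathcal P$ for every $m$. In particular each word has positive conditional probability, and so, almost surely,
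\begin{equation}\label{eq:imitate}
\text{for every word $v'$ there is a word $v$ of the same length with }\xi_{\le0}v\sim\xi'_{\le0}v'.
\end{equation}

\emph{Step 3: closing.} Almost surely $\xi$ is $L$-safe at $0$ for some $L\ge1$. By Poincar\'e recurrence, almost surely every final block of $(\xi,\xi')_{\le0}$ recurs at arbitrarily large times. Fix a realization with these properties, with \eqref{eq:imitate}, and with $\xi_0\ne\xi_0'$. Choose $T\ge L$ such that the pair has the same block on $(T-L,T]$ as on $(-L,0]$. Put $u=\xi_{(0,T]}$ and $u'=\xi'_{(0,T]}$.

For $m\ge1$, apply \eqref{eq:imitate} to $v'=(u')^m$. We show, letter by letter, that $v=u^m$. Suppose that $v$ begins with $u^b\,\xi_{(0,j]}\,i$, where $0\le b<m$ and $0\le j<T$. The pasts
\[
\chi=\xi_{\le0}\,u^b\,\xi_{(0,j]},\qquad \chi'=\xi'_{\le0}\,(u')^b\,\xi'_{(0,j]}
\]
share their last $L+j$ letters with $\xi_{\le j}$ and $\xi'_{\le j}$, respectively. Also $\Psi(\chi i)=\Psi(\chi'\xi'_{j+1})$. Using safety in the last inequality, we obtain
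\[
\|\Psi(\xi_{\le j+1})-\Psi(\chi i)\|=\|\Psi(\xi'_{\le j+1})-\Psi(\chi'\xi'_{j+1})\|\le C_0\gamma^{L+j}<\gap(\xi_{\le j})-C_0\gamma^{L+j}.
\]
By \eqref{eq:step}, $i=\xi_{j+1}$, as required.

Hence $\Psi(\xi_{\le0}u^m)=\Psi(\xi'_{\le0}(u')^m)$ for all $m$. Letting $m\to\infty$ gives $\Psi(\cdots uuu)=\Psi(\cdots u'u'u')$. The last letters of $u$ and $u'$ are $\xi_0\ne\xi'_0$. This contradicts (P).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
Let $x$ have law $\mu$. Choose $L$ and a word $u$ of length $L$ such that
\[
s=\Prob\{x\text{ is $L$-safe at }0\mid x_{(-L,0]}=u\}>0 .
\]
Since $\nu[u]>0$, Lemma~\ref{lem:unique} gives a past $\omega^*$ that ends in $u$ and is equivalent only to itself.

There are $M\ge L$ and $\eta_0>0$ for which $v=\omega^*_{(-M,0]}$ is \emph{synchronizing}, in the following sense: if $\omega$ ends in $v$ and $(M,\eta_0)$-matches $\omega'$, then $\omega'$ ends in $u$. Indeed, otherwise take a counterexample for each $M$ with $\eta_0=1/M$. A limit point yields a past $\omega'\sim\omega^*$ that does not end in $u$, which is impossible.

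We now wait for an occurrence of $v$ that ends at a safe time. Put $T_0=-w$. As long as $T_{i-1}<\infty$, define the stopping times
\[
\tau_i=\min\{t\ge T_{i-1}+M:\ x_{(t-M,t]}=v\},\qquad
T_i=\inf\{t\ge\tau_i:\ x_{(\tau_i-L,t]}\text{ is weak}\}.
\]
Let $q$ be the smallest transition probability. Given the history up to $T_{i-1}$, the probability of $\tau_i-T_{i-1}>jM$ is at most $(1-q^M)^j$. Given the history up to $\tau_i$, the strong Markov property and \eqref{eq:weak} show that $T_i=\infty$ with probability $s$, and that $T_i-\tau_i=j$ with probability at most $C\gamma^{a(L+j)}/\mu[u]$. These tails are exponential and uniform in the history. So for small $\kappa>0$, conditionally on the history up to $T_{i-1}$,
\[
\E\,e^{\kappa(\tau_i-T_{i-1})}\le2,\qquad \E\bigl[e^{\kappa(T_i-T_{i-1})};\,T_i<\infty\bigr]\le1-s/2 .
\]
Almost surely some $T_i$ is infinite. Let $\tau$ be the corresponding $\tau_i$. Then
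\[
\E\,e^{\kappa(\tau+w)}\le\sum_{i\ge1}2(1-s/2)^{i-1}=4/s,\qquad\text{so}\qquad \Prob\{\tau>0\}\le(4/s)e^{-\kappa w}.
\]

Suppose that $\tau\le0$ and that $\gap(x_{\le k})>2\eta$ for $-w\le k<0$. Let $\omega'$ be any past that $(w,\eta)$-matches $x_{\le0}$, where $\eta\le\eta_0$. Since $(\tau-M,\tau]\subset(-w,0]$ and $v$ is synchronizing, $\omega'$ agrees with $x$ on $(\tau-L,\tau]$. Since $x$ is $L$-safe at $\tau$, Lemma~\ref{lem:split} gives $\omega'_0=x_0$. Hence $x_{\le0}\notin\mathcal A_{w,\eta}$, and a union bound completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:param}}

It suffices to work on $I=[p_0,1/2]$, because countably many such intervals cover $(0,1/2]$.

\begin{lemma}\label{lem:sub}
Let $\mathcal G$ be a uniformly bounded family of holomorphic functions on the complex $\epsilon$-neighborhood $I_\epsilon$ of $I$, with $\inf_{g\in\mathcal G}|g(1/2)|>0$. Then there are $m\ge1$ and $C$ such that, for all $g\in\mathcal G$ and $\eta>0$, the set $\{p\in I:|g(p)|\le\eta\}$ is covered by $m$ intervals of length $C\eta^{1/m}$.
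\end{lemma}
\begin{proof}
By Montel's theorem, the closure of $\mathcal G$ under locally uniform convergence is compact. It does not contain the zero function. For $g_0$ in this closure, choose $\epsilon'<\epsilon$ such that $g_0$ has no zero on $\partial I_{\epsilon'}$. All $g$ near $g_0$ satisfy $|g|\ge c$ on this boundary. By Rouch\'e's theorem, they have the same number $m_0$ of zeros $\zeta_1,\dots,\zeta_{m_0}$ inside it, counted with multiplicity. The minimum modulus principle, applied to $g(p)/\prod_i(p-\zeta_i)$, gives $|g(p)|\ge c'\prod_i|p-\zeta_i|$ on $I$.

So $|g(p)|\le\eta<c'$ is impossible if $m_0=0$, and otherwise places $p$ within $(\eta/c')^{1/m_0}$ of a zero. Finitely many such neighborhoods cover the closure. This proves the claim for small $\eta$, and larger $\eta$ are covered by increasing $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:param}]
If $\omega_0\ne\omega_0'$, then $p\mapsto R\Theta_p(\omega)-R\Theta_p(\omega')$ is holomorphic near $I$ and nonzero at $1/2$. It therefore has finitely many zeros in $I$. There are countably many periodic pairs, so (P) fails for at most countably many $p$.

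For (S), write $\gap_p$ for the gap of $R\Theta_p$, and let $C_0,\gamma$ be fading memory constants valid throughout $I$. By Lemma~\ref{lem:mean} and admissibility, Lemma~\ref{lem:sub} applies to the functions
\[
p\mapsto\bigl(R\Xi(\delta_N^i-\delta_N^{i'})\bigr)^\top\bigl(R\Theta_p(\omega i)-R\Theta_p(\omega i')\bigr),\qquad\omega\in\Sigma,\ i\ne i'.
\]
For each word $v$ of length $\ell$, fix a past $\omega^v$ ending in $v$, and put
\[
Z_v=\{p\in I:\gap_p(\omega^v)\le(1+2C_0)\gamma^\ell\}.
\]
This set is covered by $N^2m$ intervals of length $C\gamma^{\ell/m}$. So it contains at most $C$ points of any $\gamma^{\ell/m}$-separated set.

The measure $\mu_p$ also varies with $p$. The entries of $Q_p$ are Lipschitz and bounded below on $I$, and the stationary probabilities are bounded below. Hence $\mu_p[v]\le C\mu_{p'}[v]$ whenever $|p-p'|\le1/\ell$. Comparison with a grid of $\ell$ points gives
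\[
\sum_{|v|=\ell}\ \sup_{p\in I}\mu_p[v]\le C\ell .
\]

For $\epsilon>0$, let $E_{\ell,\epsilon}=\{p\in I:\mu_p\{\gap_p\le\gamma^\ell\}>e^{-\epsilon\ell}\}$. If a past ending in $v$ has $\gap_p\le\gamma^\ell$, then $p\in Z_v$. Every $\gamma^{\ell/m}$-separated subset $Y$ of $E_{\ell,\epsilon}$ therefore satisfies
\[
|Y|e^{-\epsilon\ell}\le\sum_{|v|=\ell}\ \sum_{p\in Y\cap Z_v}\mu_p[v]\le C\ell .
\]
So $E_{\ell,\epsilon}$ is covered by $C\ell e^{\epsilon\ell}$ intervals of length $2\gamma^{\ell/m}$. It follows that $\limsup_\ell E_{\ell,\epsilon}$ has Hausdorff dimension at most $\epsilon m/\log(1/\gamma)$. The intersection of these sets over $\epsilon>0$ has dimension zero.

For $p$ outside this intersection, there is $\epsilon>0$ with $\mu_p\{\gap_p\le\gamma^\ell\}\le e^{-\epsilon\ell}$ for all large $\ell$. This is the bound in (S) for $\mu_p$. The same argument applies to the fixed measure $\nu$.
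\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

\begin{lemma}\label{lem:test}
Consider two state trajectories. Suppose that the averages under them can be coupled to be equal at all observed times except one, at which their conditional means are within $1/(4\sqrt r)$. Then, under \eqref{eq:noise}, the two error probabilities of any test between the trajectories sum to at least $1/10$.
\end{lemma}
\begin{proof}
Gaussian laws with covariance $I_N/r$ and means $\theta,\theta'$ have total variation distance at most $\sqrt{r/(2\pi)}\,\|\theta-\theta'\|$. By \eqref{eq:conc}, the expected distance between the coupled averages at the remaining time is at most $(2+1/4)/\sqrt r$. So the laws of the two readout sequences have total variation distance at most $9/(4\sqrt{2\pi})<9/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By \eqref{eq:conc} and the Gaussian tail bound, \eqref{eq:master} becomes
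\begin{equation}\label{eq:gauss}
\mathcal E_p(r)\le\Prob\{\hat x(k)\ne x(k)\}\le Ce^{-\kappa w}+w\varphi(4\eta)+Cwe^{-cr\eta^2}.
\end{equation}
If $\min\gap>0$, take $w=r$ and a constant $\eta\le\eta_0/2$ with $\varphi(4\eta)=0$. This proves claim 1.

If some past has gap zero, then all pasts that share its last $\ell$ letters have gap at most $2C_0\gamma^\ell$. Hence $\varphi(2C_0\gamma^\ell)\ge p^{n\ell}$, which gives the lower power bound on $\varphi$. The upper one is (S). In \eqref{eq:gauss}, take $w=\lceil A\log r\rceil$ and $\eta=A\sqrt{(\log r)/r}$. If the constant $A$ is large, the lower bound on $\varphi$ shows that the middle term dominates for large $r$. Bounded $r$ are covered by increasing $C$.

For the lower bound on $\mathcal E_p(r)$, condition on $x_{\le k-1}=\omega$ with $\gap(\omega)\le1/(4\sqrt r)$. The two letters that attain the gap each follow with probability at least $p^n$. Using the same observations before time $k$ gives the coupling required in Lemma~\ref{lem:test}. The conditional error probability is therefore at least $p^n/10$. Integration over $\omega$ completes the proof.
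\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
\emph{Step 1: the network.} Write the state as $(b,a)$. Here $b\in\{-1,1\}$ encodes one node, and $a\in[1:4]$ encodes two nodes as in Section 5. Before the flips, the next values $b'$ and $a'$ are conditionally independent, with
\[
b'=\begin{cases}b,&a=1,\\ \text{uniform},&a\ne1,\end{cases}\qquad\qquad
a'=\begin{cases}\text{uniform},&a=1\text{ or }(b,a)=(1,4),\\ a,&\text{otherwise.}\end{cases}
\]
A sensor of class $j\in\{1,2\}$ observes $a$ through the matrix $H^j$ of Section 5. Independently, it observes $b$ with probability $1/10$, and an erasure symbol otherwise. Assumption 2 holds, and every sensor always knows whether $a=1$.

\emph{Step 2: two nearly indistinguishable words.} Fix $\ell\ge1$ and signs $b_0,\dots,b_\ell$. For $i\in\{2,3\}$, consider the state word on the times $-\ell-1,\dots,2$ whose $a$-component is
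\[
4,\ \underbrace{1,\dots,1}_{\ell},\ 4,\ i,\ 1,
\]
with $b(-j)=b_j$ for $0\le j\le\ell$ and $b=1$ at the other three times. Put $b_j=0$ for $j>\ell$, and call such a sequence $\mathbf b=(b_j)_{j\ge0}$ \emph{finite of order $\ell$}. Let $\lambda=1-2p$ and $w_j=\frac1{10}(\frac9{10})^j$.

At time $-\ell$, every sensor's prediction of $b$ is uniform. From then until time $0$, this node evolves by flips alone, independently of $a$. So at time $0$ a sensor of class $1$ has a product posterior. Its factor for $a$ is $(0,0,1/3,2/3)^\top$. Its factor for $b$ has a mean $m$ that is fixed by the last unerased reading: $m=b_j\lambda^j$ with probability $w_j$, $j\ge0$. Its prediction for time $1$ is the product of the uniform law for $b$ and the law
\[
\pi_p(m)=B_p^{\otimes2}\,\tfrac16\,(t,\ t,\ 2+t,\ 4-3t)^\top,\qquad t=\tfrac{1+m}2,
\]
for $a$. For class $2$, the variable $m$ has the same law and the factor for $a$ is $S\pi_p(m)$.

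Put $G_p(m)=\Gamma(\pi_p(m))$. By \eqref{eq:Gamma}, the conditional means of $\theta_1^*$ for $i=2$ and $i=3$ differ by
\begin{equation}\label{eq:diff}
\tfrac14\,g_{\mathbf b}(p)\ \varpi\otimes(\delta_4^2-\delta_4^3),\qquad
g_{\mathbf b}(p)=\sum_{j\ge0}w_jG_p(b_j\lambda^j),
\end{equation}
where the probability vector $\varpi$ is the mean posterior of $b(1)$. At time $2$ every sensor knows that $a(1)\ne1$ and $a(2)=1$, so its posterior depends only on its current reading of $b$. The averages under the two words can thus be coupled to be equal at all times other than $1$.

Each word has probability at least $p^{3(\ell+4)}$. Their first and last letters agree, so the rest of the trajectory has the same conditional law under both. Lemma~\ref{lem:test} gives, for every finite $\mathbf b$ of order $\ell$,
\begin{equation}\label{eq:floor}
|g_{\mathbf b}(p)|\le\frac1{2\sqrt r}\quad\Longrightarrow\quad\mathcal E_p^{\rm all}(r)\ge\frac{p^{3(\ell+4)}}{10}.
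\end{equation}

\emph{Step 3: the sums fill an interval.} Define $g_{\mathbf b}$ by the same series for infinite sign sequences. The function $G_p(m)$ is smooth in $(p,m)$ near $\{0\}\times[-1,1]$, and
\[
G_0(m)=\frac{t-2}{3t+2}+\frac{2+t}{10-5t},\qquad G_0'(m)=\frac4{(3t+2)^2}+\frac2{5(2-t)^2}\in[0.26,\,1.4].
\]
Also $G_0(-1)=-4/5$ and $G_0(1)=2/5$. Choose $p_1>0$ such that, for $0<p<p_1$,
\[
\tfrac14<G_p'<\tfrac32\ \text{ on }[-1,1],\qquad \tfrac9{10}\lambda>\tfrac67,\qquad g_{(-1,-1,\dots)}(p)<0<g_{(1,1,\dots)}(p).
\]
For these $p$, changing the entries $b_j$ with $j\ge\ell$ changes $g_{\mathbf b}(p)$ by at most $3(9/10)^\ell$. The increments $c_j=w_j[G_p(\lambda^j)-G_p(-\lambda^j)]$ satisfy $w_j\lambda^j/2<c_j<3w_j\lambda^j$. Therefore
\begin{equation}\label{eq:kakeya}
\sum_{j>\ell}c_j>\frac{w_\ell\lambda^\ell}2\cdot\frac{0.9\lambda}{1-0.9\lambda}>3w_\ell\lambda^\ell>c_\ell .
\end{equation}

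Fix $p\in(0,p_1)$. To a prefix $b_0,\dots,b_{\ell-1}$, attach the open interval between the values of $g$ at its two constant continuations. The two intervals attached to its extensions by one sign have length $\sum_{j>\ell}c_j$, are translates by $c_\ell$, and have its endpoints as their outer endpoints. By \eqref{eq:kakeya}, they cover it. The interval of the empty prefix contains $0$. So there is an infinite sign sequence $\mathbf b^p$ all of whose prefixes have $0$ in their intervals. In particular, $g_{\mathbf b^p}(p)=0$.

\emph{Step 4: the three claims.} The truncation $\mathbf b$ of $\mathbf b^p$ to order $\ell$ has $|g_{\mathbf b}(p)|\le3(9/10)^\ell$. Taking $\ell=\lceil\log(6\sqrt r)/\log(10/9)\rceil$ in \eqref{eq:floor} proves claim 1.

For claim 2, keep $p$ fixed. Letting $\ell\to\infty$ in \eqref{eq:diff} expresses $g_{\mathbf b^p}(\cdot)$ as a linear functional of the difference of $\Theta_{(\cdot)}$ at two fixed pasts. By Lemma~\ref{lem:mean}, it is analytic on $(0,1/2]$. Its value at $1/2$ is $2/3$. So there is $p'\in(0,p_1)$, arbitrarily close to $p$, with $g_{\mathbf b^p}(p')\ne0$.

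All sequences that share a sufficiently long prefix with $\mathbf b^p$ give $g$ the same sign at $p'$. At $p$, the open interval of this prefix contains $0$. So one of its constant continuations gives $g$ the opposite sign at $p$, and so does a long finite truncation $\mathbf b$ of that continuation. The continuous function $g_{\mathbf b}$ then vanishes between $p$ and $p'$. Hence the set $\mathcal Z$ of zeros of the functions $g_{\mathbf b}$, with $\mathbf b$ finite, is dense in $(0,p_1)$. At its points, \eqref{eq:floor} applies for all $r$ with one fixed $\ell$. This proves claim 2.

For claim 3, let $O_k$ be the set of $p\in(0,p_1)$ for which there are an even $r\ge k$ and a finite $\mathbf b$, of some order $\ell$, with $|g_{\mathbf b}(p)|<1/(2\sqrt r)$ and $p^{3(\ell+4)}/10>\psi(r)$. This set is open and contains $\mathcal Z\cap(0,p_1)$. By Baire's theorem, $\bigcap_kO_k$ is a dense $G_\delta$ subset of $(0,p_1)$. On it, \eqref{eq:floor} gives $\mathcal E_p^{\rm all}(r)>\psi(r)$ for infinitely many $r$.
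\end{proof}

\begin{thebibliography}{99}
\bibitem{Kauffman} S. A. Kauffman, Metabolic stability and epigenesis in randomly constructed genetic nets, \emph{J. Theoret. Biol.} 22 (1969), 437--467.
\bibitem{Cheng} D. Cheng, H. Qi and Z. Li, \emph{Analysis and Control of Boolean Networks: A Semi-tensor Product Approach}, Springer, 2011.
\bibitem{Shmulevich} I. Shmulevich, E. R. Dougherty and W. Zhang, Gene perturbation and intervention in probabilistic Boolean networks, \emph{Bioinformatics} 18 (2002), 1319--1331.
\bibitem{YH} R. Yang and C. Huang, Stochastic average consensus filtering and distributed state estimation for Boolean control networks, arXiv preprint, July 2026.
\bibitem{OSS} R. Olfati-Saber and J. S. Shamma, Consensus filters for sensor networks and distributed sensor fusion, \emph{Proc. 44th IEEE Conf. Decision and Control}, 2005.
\bibitem{GDB} N. Ghasemi, S. Dey and J. S. Baras, Stochastic average consensus filter for distributed HMM filtering: almost sure convergence, \emph{IFAC Proc. Volumes} 43(19) (2010), 335--340.
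\bibitem{Kayaalp} M. Kayaalp, V. Bordignon, S. Vlaski, V. Matta and A. H. Sayed, Distributed Bayesian learning of dynamic states, arXiv:2212.02565.
\bibitem{PSM} D. Prelec, H. S. Seung and J. McCoy, A solution to the single-question crowd wisdom problem, \emph{Nature} 541 (2017), 532--535.
\bibitem{CMP} Y.-C. Chen, M. Mueller-Frank and M. M. Pai, The wisdom of the crowd and higher-order beliefs, arXiv:2102.02666.
\bibitem{CG} O. Coibion and Y. Gorodnichenko, Information rigidity and the expectations formation process: a simple framework and new facts, \emph{Amer. Econ. Rev.} 105 (2015), 2644--2678.
\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli, Embedology, \emph{J. Stat. Phys.} 65 (1991), 579--616.
\bibitem{BGS} K. Bara\'nski, Y. Gutman and A. \'Spiewak, A probabilistic Takens theorem, \emph{Nonlinearity} 33 (2020), 4940--4966.
\bibitem{DPB} N. Dubbini, B. Piccoli and A. Bicchi, Left invertibility of discrete-time output-quantized systems: the linear case with finite inputs, arXiv:1103.4039.
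\bibitem{HM} G. Han and B. Marcus, Analyticity of entropy rate of hidden Markov chains, \emph{IEEE Trans. Inform. Theory} 52 (2006), 5251--5266; arXiv:math/0507235.
\bibitem{Hochman} M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, \emph{Ann. of Math.} 180 (2014), 773--822.
\bibitem{LM} D. Lind and B. Marcus, \emph{An Introduction to Symbolic Dynamics and Coding}, Cambridge University Press, 1995.
\bibitem{TC} N. F. Travers and J. P. Crutchfield, Exact synchronization for finite-state sources, arXiv:1008.4182.
\bibitem{Kakeya} S. Kakeya, On the partial sums of an infinite series, \emph{Sci. Rep. T\^ohoku Imp. Univ.} 3 (1914).
\bibitem{Birkhoff} G. Birkhoff, Extensions of Jentzsch's theorem, \emph{Trans. Amer. Math. Soc.} 85 (1957), 219--227.
\end{thebibliography}

\end{document}
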